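# When Can We Play Minimax? A Dichotomy for Regret Games

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Tomorrow will be dry, rainy or snowy. Several forecasters have published their predictions for the coming year, and we would like to make hardly more mistakes than the best of them.

Without the snow, this problem is solved. Koolen [15, Chapter 2] shows that for two outcomes the minimax strategy can be executed by a *random playout*. We toss coins for all future outcomes, look up the loss of the best expert on two completed sequences, and predict accordingly. This works for every set of experts whose predictions are fixed in advance. That chapter recalls the general belief that minimax play is intractable, and it ends by asking about more outcomes and other loss functions.

This paper determines exactly where that belief is right. For every finite rational loss matrix, one of two things happens:

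- A random playout is exactly minimax against every set of static experts.
- Minimax play is PSPACE-hard, even when the experts are listed explicitly. If they are accessible only through the loss of the best expert, then exponentially many evaluations are needed to come within a linear term of the minimax regret.

A finite test on games with a *single* trial decides which case applies. So unless BPP = PSPACE, whenever any efficient method plays minimax against all static experts, a random playout does too.

Prediction of three outcomes under $0/1$ loss falls on the hard side, and there we prove more. Over $T$ trials, no polynomial-time strategy comes within $T^{1/2-\delta}$ of the minimax regret unless BPP = PSPACE. The exponent is optimal, since exponential weights on $N$ experts comes within $\sqrt{(T/2)\ln N}$. Unconditionally, a strategy that reaches the experts through subexponentially many calls to an optimisation oracle misses the minimax regret by a constant factor.

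**Experts** Our experts are *static*: each is a fixed sequence of predictions. An expert may carry a *handicap*, which is a loss suffered before the game starts. With handicaps, every subgame is again a game of the same kind. For two outcomes they give exactly the 1-Lipschitz best experts of [15, Section 2.8]. The general hardness results use handicaps. Those for the $0/1$ loss do not.

**Adversary** The outcomes are chosen by a second player, Adversary. Our lower bounds hold even if she fixes all outcomes in advance. Our algorithm uses fresh randomness in each trial, so its guarantee also holds if she watches our predictions.

**Goal & Outline** Section 2 defines the game. Section 3 gives the single-trial test and states the dichotomy, whose easy half is proved in Section 4. Section 5 prepares a hard problem, and Section 6 embeds it into every loss matrix that fails the test. Section 7 treats the $0/1$ loss. Earlier work is discussed in Section 8.

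## 2 Regret Games

### 2.1 The Game

Fix finite sets $\mathcal A$ of predictions and $\mathcal Y$ of outcomes, and a rational loss matrix $\ell(a,y)$. We scale it to have integer entries, and let the integer $B\ge1$ bound the difference between any two entries. Constants, including those in $O(\cdot)$, may depend on the matrix. We extend $\ell$ bilinearly to distributions $\sigma$ on $\mathcal A$ and $\tau$ on $\mathcal Y$, and put $H(\tau)=\min_a\ell(a,\tau)$.

An expert is a sequence $\xi\in\mathcal A^T$ with a handicap $c_\xi\in\mathbb R$. For a finite set $\Xi$ of experts, the loss of the best expert on $x\in\mathcal Y^T$ is

$$L^*(x)=\min_{\xi\in\Xi}\Big\{c_\xi+\sum_{t=1}^T\ell(\xi_t,x_t)\Big\}.$$

Let $L(x)$ be the expected cumulative loss of our strategy on a sequence $x$ of any length. Its worst-case regret is the maximum of $L(x)-L^*(x)$ over $x\in\mathcal Y^T$. The minimax regret $\mathcal V$ is found by backwards induction. We set $\mathcal V_x=-L^*(x)$ for complete sequences, and otherwise

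$$\mathcal V_x=\min_\sigma\max_y\{\ell(\sigma,y)+\mathcal V_{xy}\}=\max_\tau\{H(\tau)+\mathbb E_{y\sim\tau}\mathcal V_{xy}\}.\tag{1}$$

Then $\mathcal V$ is the value at the empty history. The *excess* of a strategy is its worst-case regret minus $\mathcal V$. A strategy with excess at most $\eta$ satisfies

$$L(x)+\mathcal V_x\le\mathcal V+\eta\qquad\text{for every history }x.\tag{2}$$

We use three standard operations.

- *Concatenation.* Play several games in succession, taking all concatenations of their experts and adding handicaps. Then both $L^*$ and $\mathcal V$ add.
- *Padding.* Append trials in which all experts make one prediction that is optimal for some $\tau$. This changes no value.
- *Combination.* Exponential weights follows the best of $J$ strategies with additional loss at most $B\sqrt{(T/2)\ln J}$ [6, Theorem 2.2]. So the value of a union of two expert sets exceeds the larger of their values by $O(\sqrt T)$.

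### 2.2 Adversary's View

The *cell* of a prediction $a$ is the polytope $Q_a=\{\tau:\ell(a,\tau)=H(\tau)\}$. The right side of (1) is linear on each cell. Adversary may therefore restrict herself to the finite *menu* $\mathcal Q$ of all vertices of cells. In particular, for listed experts with integer handicaps, (1) can be evaluated in polynomial space.

It helps to fix a *reference prediction* $a_t$ for each trial. The *lead* of an expert is the cumulative loss of the references minus that of the expert, handicap included. The *fee* for playing $\tau$ in trial $t$ is $\ell(a_t,\tau)-H(\tau)\ge0$. Unrolling (1) gives

$$\mathcal V=\max\ \mathbb E\big[\text{largest final lead}-\text{total fee}\big],\tag{3}$$

where Adversary chooses each $\tau_t$ as a function of the earlier outcomes. Started from a history $x$, and counting only future fees, the same maximum equals $\mathcal V_x$ plus the loss of the references on $x$.

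## 3 Predicting a Single Outcome

Consider one trial with one expert for each prediction, and handicaps $c\in\mathbb R^{\mathcal A}$. The loss of the best expert and the regret guaranteed by $\tau$ are

$$u_c(y)=\min_a\{c_a+\ell(a,y)\},\qquad G_c(\tau)=H(\tau)-\mathbb E_\tau u_c .$$

We call $\tau$ *universal* if it maximises $G_c$ for every $c$. A prediction is *dominant* if it has least loss on every outcome. The matrix is *tame* if it has a dominant prediction or a universal distribution. Otherwise it is *wild*.

Tameness is a finite condition. Let $\mathcal C=\{0,\dots,B\}^{\mathcal A}$.

**3.1. LEMMA.** *A distribution that maximises $G_c$ for every $c\in\mathcal C$ is universal. If a universal distribution exists, then the menu contains one.*

*Proof.* Let $\theta$ be uniform on $[0,1)$. Since losses are integers, $u_{\lfloor c+\theta\rfloor}=\lfloor u_c+\theta\rfloor$, which has mean $u_c$. So each $G_c$ is an average of such functions with integer handicaps. Shifting all handicaps changes $G_c$ by a constant. Once the least handicap is $0$, truncating the others at $B$ changes nothing. This proves the first claim. For the second, maximise $\sum_{c\in\mathcal C}G_c$, which is linear on each cell. □

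We can now state the main result. A *list* gives all predictions of all experts, with integer handicaps written in unary.

**3.2. THEOREM.** *If the matrix is tame, then for every $T$ and every set of experts a minimax strategy can be executed with at most $|\mathcal Y|$ evaluations of $L^*$ per trial. If the matrix is wild, the following hold.*

*(a) Fix $\delta>0$. Given a list of experts, it is PSPACE-hard to approximate $\mathcal V$ within $T^{-\delta}$. If a randomised polynomial-time strategy has excess at most $T^{-\delta}$ on all lists, then BPP = PSPACE.*

*(b) There is $\gamma>0$ such that, for all large $T$, every randomised strategy that accesses the experts only through at most $e^{\gamma T}$ evaluations of $L^*$ has excess at least $\gamma T$ on some set of experts.*

**Examples** Games with a single expert show that a universal distribution lies in every nonempty cell. This often makes the test quick.

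*Prediction with lists.* We name $j$ of $K$ outcomes, where $1\le j<K$, and lose $1$ if we miss. Only the uniform distribution lies in all cells. Take two experts whose lists share $j-1$ outcomes. The uniform distribution guarantees regret $1/K$, whereas the uniform distribution on the union of their lists guarantees $1/(j+1)$. So the matrix is wild for $j\le K-2$. For $j=K-1$, every $u_c$ is constant except that one coordinate may be larger by at most $1$. A mixed prediction reproduces this up to a constant, so the matrix is tame. The case $j=1$ is the $0/1$ loss, which is therefore tame exactly for two outcomes.

*Abstention.* Add to binary prediction the option to abstain at a rational cost in $(0,1)$. Below cost $1/2$, the cells of the two ordinary predictions are disjoint, and the matrix is wild. From cost $1/2$ on, the fair coin is universal.

*Schedules of black-box experts.* Let $\mathcal A=\{1,\dots,K\}$, $\mathcal Y=\{0,1\}^K$ and $\ell(a,y)=y_a$. A static expert is now a schedule for switching between $K$ adversarial experts. For $K=2$, the fair coin on $(0,1)$ and $(1,0)$ is universal. In general, the game with just the experts $a$ and $a'$ forces $y_a\ne y_{a'}$ almost surely. For $K\ge3$ this cannot hold for all pairs, so the matrix is wild.

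## 4 Tame Matrices

If there is a dominant prediction, we always make it. Otherwise we fix a universal $\tau$ and use the following playout.

> **Algorithm 1** Minimax play for a tame matrix
>
> **Input:** past outcomes $x$ of length $t<T$.
>
> Draw a future $z\sim\tau^{T-t-1}$.
>
> Evaluate $u(y)=L^*(xyz)$ for each $y\in\mathcal Y$.
>
> Draw the prediction from a $\sigma$ that minimises $\max_y\{\ell(\sigma,y)-u(y)\}$.

**4.1. THEOREM.** *Algorithm 1 is minimax, and $\mathcal V=TH(\tau)-\mathbb E_{x\sim\tau^T}L^*(x)$.*

*Proof.* For $x$ of length $t$, let $\Phi_x=(T-t)H(\tau)-\mathbb E L^*(xz')$ with $z'\sim\tau^{T-t}$. The function $u$ in the algorithm has the form $u_c$. Here $c_a$ is the least loss outside the current trial among experts that now predict $a$, and is taken large if there are none. By universality,

$$\ell(\sigma,y)-L^*(xyz)\le H(\tau)-\mathbb E_{y'\sim\tau}L^*(xy'z)\qquad\text{for all }y.$$

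Averaging over $z$ shows that our expected loss on outcome $y$ is at most $\Phi_x-\Phi_{xy}$. Hence our regret is at most the initial value of $\Phi$. Adversary guarantees that much by drawing all outcomes from $\tau$. □

## 5 Quadratic Games Against Chance

Fix rationals $0<\pi<1$ and $0\le\alpha<\beta\le1$. In a *quadratic game*, bits $v_1,\dots,v_k$ are generated in order. Each bit is a coin or a lever.

- A *coin* equals $1$ with probability $\pi$.
- For a *lever*, a player who has seen the earlier bits chooses this probability to be $\alpha$ or $\beta$.

The payoff is a multilinear polynomial $P(v)$ of degree at most two with integer coefficients. We write $\|P\|$ for the sum of their absolute values. The optimal expected payoff is $\operatorname{val}(P)$, and given $v_1=j$ it is $\operatorname{val}(P\mid j)$.

We use the theorem IP = PSPACE in its public-coin form [20, 11]. For every language in PSPACE, one can map an input in polynomial time to a Boolean circuit $C$ for which

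$$\max_{z_1}\mathbb E_{r_1}\cdots\max_{z_n}\mathbb E_{r_n}C(z,r)$$

is at least $2/3$ on members and at most $1/3$ on nonmembers. The $z_i$ are bits and the $r_i$ are fair coins.

**5.1. LEMMA.** *For every language in PSPACE, one can map an input in polynomial time to a positive integer $S$ and a quadratic game that starts with a coin and has polynomially bounded $\|P\|$. It satisfies $0\le\operatorname{val}(P\mid0)\le\pi S/100$. Moreover, $\operatorname{val}(P\mid1)$ is at least $0.6S$ on members and at most $0.4S$ on nonmembers.*

Consequently, membership can be decided from an estimate, within $\pi/20$, of either $\operatorname{val}(P)$ or $\operatorname{val}(P\mid1)-\operatorname{val}(P\mid0)$.

*Proof.* Replace each $r_i$ by the parity of $O(\log n)$ coins, changing the value by at most $0.01$. Add a new first coin, and take its AND with the output.

Express the circuit using AND gates and negations. Append a variable for each gate, to be chosen by the player. For bits $p,q,g$, the penalty $pq-2pg-2qg+3g$ is zero if $g=pq$ and at least $1$ otherwise [19]. Let $P_0$ be the output minus all penalties, made multilinear using $v^2=v$. Maximising over the gate variables recovers the circuit's output. Call this game, in which the player sets her bits exactly, the ideal game.

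Now replace each of her bits by $m$ consecutive levers, and substitute for it

$$\hat v=\frac{\text{average of these }m\text{ bits}-\alpha}{\beta-\alpha}.$$

She still attains the ideal value by using $\alpha$ or $\beta$ throughout each group, as her ideal strategy dictates. Indeed, given the coins, the $\hat v$ are independent with the intended means, and $P_0$ is multilinear.

Conversely, take any strategy. Let $\tilde v\in[0,1]$ be defined like $\hat v$, with the chosen probabilities in place of the bits. A martingale variance bound gives $\mathbb E|\hat v-\tilde v|=O(m^{-1/2})$. Replacing $\hat v$ by $\tilde v$ thus changes the expected payoff by $O(\|P_0\|/\sqrt m)$. Rounding each $\tilde v$ independently to a bit preserves the expected payoff and gives a randomised strategy in the ideal game.

Both arguments apply conditionally on the first coin. Take $m$ large enough that the error is at most $\pi/100$. Finally, multiply by $S=O(m^2)$ to clear denominators. □

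## 6 Wild Matrices

Throughout this section the matrix is wild. We make Adversary the player of a quadratic game. We first find trials that act as levers and coins. We then build a lottery that turns the maximum in (3) into a sum.

### 6.1 Levers and Coins

For a reference $a$ with nonempty cell, let $f_c(y)=\ell(a,y)-u_c(y)$ be the largest lead in the single-trial game with handicaps $c\in\mathcal C$. For $\tau\in Q_a$ we have $\mathbb E_\tau f_c=G_c(\tau)$.

A *step* is a pair $c,c'\in\mathcal C$ in which $c'$ is obtained by lowering one handicap by $1$. Its *bit* is $e=f_{c'}-f_c$. Since leads are integers, $e(y)$ equals $1$ if the favoured prediction was already among the best, and equals $0$ otherwise. Steps connect all of $\mathcal C$. Moreover, $f_c=0$ when $c$ is $0$ at $a$ and $B$ elsewhere. So every $f_c$ is a signed sum of bits.

A *trial type* consists of a reference $a$, a step, and positive integer weights $(\mu_c)_{c\in\mathcal C}$. Put $U=\sum_c\mu_cf_c$. The *permitted* distributions are the maximisers of $\mathbb E_\tau U$ over $\mathcal Q\cap Q_a$.

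**6.1. LEMMA.** *For a wild matrix there exist:*

*(i) a trial type whose permitted distributions give at least two different values of $\mathbb E_\tau e$;*

*(ii) predictions $b,b'$ and a distribution $\tau^\circ\in Q_b\cap Q_{b'}$ under which $D=\ell(b,\cdot)-\ell(b',\cdot)$ has positive variance;*

*(iii) a trial type whose permitted distributions all give one value $\mathbb E_\tau e=\pi\in(0,1)$.*

*Proof.* Call $(G_c(\tau))_{c\in\mathcal C}$ the *profile* of $\tau$.

(i) Suppose each nonempty cell $Q_a$ contains a $\tau_a$ whose profile is coordinatewise largest in that cell. Let $Q_a$ meet $Q_{a'}$. One coordinate of the profile is $H(\tau)-\ell(a',\tau)$, which is nonpositive and vanishes exactly on $Q_{a'}$. Hence $\tau_a\in Q_{a'}$. Likewise $\tau_{a'}\in Q_a$, so their profiles agree. The closed cells cover the connected simplex. Thus all $\tau_a$ share one profile, and they are universal by Lemma 3.1. This contradicts wildness.

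So some nonempty cell $Q_a$ has no largest profile. For each profile occurring in $\mathcal Q\cap Q_a$, consider the positive real vectors $\mu$ for which it has the highest $\mu$-weighted sum. These finitely many relatively closed sets cover the connected positive orthant. None is the whole orthant, since its profile would then be largest in $Q_a$. Hence two of them intersect. The conditions are rational and linear, so the intersection contains an integer $\mu$. Two permitted distributions now disagree on the mean of some $f_c$, and therefore on the mean of some bit.

(ii) The distributions with full support form a connected set. If cells met in this set only when their rows were equal, a single row would be optimal throughout it. By continuity that row would be dominant. So two different rows are both optimal at some $\tau^\circ$ with full support. Their difference $D$ is nonzero and has mean zero.

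(iii) Take reference $b$. Then $D_+=\max\{D,0\}$ equals $f_c$ for the handicaps that are $0$ at $b,b'$ and $B$ elsewhere. Every maximiser of $\mathbb E_\tau D_+$ on $Q_b$ has $\mathbb E_\tau D_+>0$ and $\mathbb E_\tau D\le0$. So $D_+$ is not almost surely constant under it.

Give this $c$ a very large weight relative to the others, and choose the weights so that distinct profiles in $\mathcal Q\cap Q_b$ have distinct weighted sums. Then all permitted distributions share one profile and maximise $\mathbb E_\tau D_+$. Since $D_+$ is a signed sum of bits, some bit has mean strictly between $0$ and $1$. □

Type (i) will be our lever, with $\alpha$ and $\beta$ the least and greatest permitted means of its bit. Type (iii) will be our coin.

### 6.2 A Lottery

Divide the experts into $2^d$ nonempty *teams*, indexed by $s\in\{0,1\}^d$. A *lottery* consists of $d$ stages of $m$ trials each, with reference $b$. In stage $i$, team $s$ predicts $b'$ if $s_i=1$ and $b$ otherwise. For each $i$ with $s_i=1$, the team also receives a head start $z_0$, which is subtracted from its handicaps.

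Let $h(s)$ be the largest lead in team $s$ before the lottery, not counting head starts.

**6.2. LEMMA.** *There is a constant $w_0>0$ with the following property. In time polynomial in $m$ one can compute an integer $0\le z_0=O(\sqrt m)$, a number $\varphi_0$ and a probability $w\in[w_0,1-w_0]$. Whenever the numbers $h(s)$ differ by at most $B_0=7B$, the value $W$ of (3) at the start of the lottery satisfies*

$$0\le W-d\varphi_0-\mathbb E\,h(s)\le O(d/\sqrt m),$$

*where the $s_i$ are independent and equal $1$ with probability $w$.*

*Proof.* For one stage, define

$$\varphi(z)=\max\ \mathbb E\Big[\Big(z+\sum_{t=1}^mD(x_t)\Big)_+-\text{total fee}\Big].$$

This function is convex, nondecreasing and 1-Lipschitz. Playing $\tau^\circ$ throughout shows that $\varphi(0)\ge\rho\sqrt m$ for a constant $\rho>0$.

The fee for $\tau$ is at least $(\mathbb E_\tau D)_+$, so the fees cancel all upward drift. What remains is a martingale with variance at most $B^2m$. Hence

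$$\varphi(z)\le\tfrac12\big(z+\sqrt{z^2+B^2m}\big)\le z_++\frac{B^2m}{4|z|}.\tag{4}$$

Consider the second differences $\varphi(z+B_0)-2\varphi(z)+\varphi(z-B_0)$ at the multiples of $B_0$ in $[0,\rho\sqrt m/2]$. Their sum telescopes to at most $B_0$. So one of them, say at $z_0$, has size $\eta=O(m^{-1/2})$.

Put $\varphi_0=\varphi(z_0)$. Fix an optimal strategy from $z_0$, and let $w$ be the probability that $X=z_0+\sum_tD(x_t)$ is positive under it. Dynamic programming on the integer lead computes all these quantities in polynomial time.

Using this strategy from other starting points gives $\varphi(z)\ge\varphi_0+w(z-z_0)$. Compare this with (4) at $z=\pm z_1$, where $z_1=B^2\sqrt m/\rho$. We obtain

$$w(z_1+z_0)\ge\tfrac34\rho\sqrt m,\qquad(1-w)z_1\ge\tfrac14\rho\sqrt m .$$

So $w$ is bounded away from $0$ and $1$. The function $\varphi(z)-\varphi_0-w(z-z_0)$ is convex and nonnegative, and its values at $z_0\pm B_0$ sum to $\eta$. Therefore

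$$\varphi(z)\le\varphi_0+w(z-z_0)+\eta\qquad\text{for }|z-z_0|\le B_0.\tag{5}$$

The largest lead after the lottery is $\max_s\{h(s)+\sum_is_iX_i\}$. For the lower bound, Adversary uses the fixed strategy independently in each stage, and we consider the team with $s_i=\mathbf 1\{X_i>0\}$.

For the upper bound, write $W_d(h)$ for the value. Let $F_j$ be the maximum of $h(s)+\sum_{i<d}s_iX_i$ over teams with $s_d=j$. Then $|F_1-F_0|\le B_0$. By (5), the value before the last stage is

$$F_0+\varphi(z_0+F_1-F_0)\le\varphi_0+\eta+(1-w)F_0+wF_1 .$$

The maximum in (3) is convex in the final payoff. Hence

$$W_d(h)\le\varphi_0+\eta+(1-w)W_{d-1}(h(\cdot,0))+wW_{d-1}(h(\cdot,1)),$$

and induction completes the proof. □

### 6.3 Embedding a Quadratic Game

**6.3. LEMMA.** *Fix $\varepsilon>0$. From a quadratic game one can compute, in time polynomial in $k$ and $\|P\|$, a list of experts, a number $\omega>0$ with $1/\omega$ polynomially bounded, and numbers $\kappa,\kappa_y$ such that*

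$$|\mathcal V-\kappa-\omega\operatorname{val}(P)|\le\varepsilon\omega,\qquad|\mathcal V_y-\kappa_y-\omega\operatorname{val}(P\mid e(y))|\le\varepsilon\omega$$

*for every first outcome $y$. Here $e$ is the bit of the first trial. If that trial is a coin, then each permitted $\tau$ satisfies $H(\tau)+\mathbb E_\tau\mathcal V_y\ge\mathcal V-2\varepsilon\omega$.*

*Proof.* Start with $k$ trials of the types prescribed by the quadratic game. Let $v_t$ be the bit of trial $t$, and let $U_t$ be its function $U$ evaluated at $x_t$. We use three kinds of teams, whose members follow the references except where stated.

- A *unit team* for trial $t$ and $c\in\mathcal C$ has one expert for each prediction $a$ in trial $t$, with handicap $c_a$. Its largest lead is $f_c(x_t)$.
- An *AND team* for two trials $t,t'$, whose steps start at $c$ and $\bar c$, has one expert for each pair $(a,a')$ of predictions in these trials. The handicap is $c_a+\bar c_{a'}$, lowered by $1$ if both predictions are the ones favoured by the steps.
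- An *OR team* is the same, except that the handicap is lowered if at least one prediction is favoured.

Lowering some handicaps by $1$ raises the largest lead by $1$ if one of those experts was already best, and otherwise leaves it unchanged. So the largest lead of an AND or OR team is $f_c(x_t)+f_{\bar c}(x_{t'})$ plus, respectively,

$$v_tv_{t'}\qquad\text{or}\qquad v_t+v_{t'}-v_tv_{t'}.$$

For each quadratic monomial of $P$ with coefficient $p$, take $p$ AND teams if $p>0$ and $|p|$ OR teams if $p<0$. We now add unit teams so that the largest leads of all teams sum to

$$\Lambda\sum_tU_t+P(v)-P(0).\tag{6}$$

Each $v_t$ is a difference of two functions $f_c$. The required number of unit teams for $(t,c)$ is therefore an integer $\Lambda\mu_c+O(\|P\|)$. It is nonnegative when $\Lambda$ is a large constant times $1+\|P\|$. The total number $J$ of teams is polynomial, and each largest lead lies in $[-4B,3B]$.

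Let $r_0>0$ be a lower bound on all positive fees on the menu. Choose an even $d=O(\log J)$ with $\binom d{d/2}\ge J$ and $2^{-d}B_0J\le r_0$. Index our teams by distinct strings with $d/2$ ones. Give each remaining string a single expert with handicap $0$ who follows the references. Append the lottery.

Each of our $J$ teams receives the same weight $\omega=(w(1-w))^{d/2}$, which lies between $w_0^d$ and $2^{-d}$. For polynomially large $m$, Lemma 6.2 shows that the value after $k$ trials is $d\varphi_0$ plus $\omega$ times (6), within $\varepsilon\omega$. Replace it by exactly this expression. All earlier values change by at most $\varepsilon\omega$.

We solve the resulting game backwards. A menu element outside the reference cell costs at least $r_0$. This is at least the entire range of the final payoff, so Adversary never needs it. An element inside the cell that is not permitted loses a constant times $\omega\Lambda$ through $U_t$. It gains at most $2\omega\|P\|$ through $P$, so she never needs it either.

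Among permitted distributions, the mean of $U_t$ is fixed, and the rest of the objective is affine in the mean of $v_t$. She is therefore playing exactly the quadratic game, scaled by $\omega$ and shifted by known constants. In a coin trial, every permitted distribution is optimal. All claims follow. □

### 6.4 Listed Experts

*Proof of Theorem 3.2(a).* Combine Lemmas 5.1 and 6.3 with a small constant $\varepsilon$, and pad until $T^{-\delta}\le\varepsilon\omega$. An approximation of $\mathcal V$ then gives $\operatorname{val}(P)$ within $2\varepsilon$, which decides membership.

Now let $\sigma$ be the first move of a strategy with excess at most $\varepsilon\omega$. By (2), the slack

$$\mathcal V+\varepsilon\omega-\ell(\sigma,y)-\mathcal V_y$$

is nonnegative for every $y$. Under a fixed permitted $\tau$ its mean is at most $3\varepsilon\omega$. So it is $O(\varepsilon\omega)$ throughout the support of $\tau$. That support contains outcomes $y_0,y_1$ with bits $0$ and $1$. Hence

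$$\ell(\sigma,y_0)-\ell(\sigma,y_1)=\kappa_{y_1}-\kappa_{y_0}+\omega\big(\operatorname{val}(P\mid1)-\operatorname{val}(P\mid0)\big)+O(\varepsilon\omega).$$

Polynomially many runs of the first trial estimate the left side within $\varepsilon\omega$ with high probability. This decides membership. □

### 6.5 Experts Seen Only Through $L^*$

*Proof of Theorem 3.2(b).* Apply the construction of Lemma 6.3 to a single lever with $P=-v_1$, taking $\varepsilon<(\beta-\alpha)/4$. Call the resulting game of constant size $\mathcal G^-$.

Let $(c,c')$ be the lever's step. In two unit teams for $c$, lower the favoured handicap by $1$ to obtain $\mathcal G^+$, or by $1/2$ to obtain $\mathcal G^0$. These games realise (6) with $P=v_1$ and $P=0$. The same analysis applies to them, so

$$\Delta:=\tfrac12(\mathcal V^++\mathcal V^-)-\mathcal V^0\ge\tfrac12\omega(\beta-\alpha-4\varepsilon)>0 .$$

On the other hand, by integrality, their best-expert losses satisfy

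$$L^{*\pm}(x)=L^{*0}(x)\mp\tfrac12\chi(x)\qquad\text{with }\chi(x)\in\{0,1\}.\tag{7}$$

A random sign thus raises the value without changing the mean of any evaluation.

The full game has a prefix of $n_0=\lfloor n\Delta/B\rfloor$ trials followed by $n$ pairs of blocks. Here $n=\Theta(T)$, and we pad to length $T$. The experts are the union of two sets.

- The *visible* experts predict $b$ in the prefix and then play $2n$ copies of $\mathcal G^0$. They have a head start $2n\Delta$.
- The *hidden* experts predict best responses to a secret uniform sequence $z\in\mathcal Y^{n_0}$ in the prefix. In each pair of blocks they play $\mathcal G^+$ and $\mathcal G^-$, in an independent random order.

Each set has value $v=n(\mathcal V^++\mathcal V^-)$, so the union has value at most $v+O(\sqrt T)$.

Fix $z$ and a query $x$. By (7), the best hidden loss minus the best visible loss is at least $n\Delta$ plus a sum of $n$ independent symmetric terms bounded by $1/2$. By Hoeffding's inequality, the hidden experts affect the answer with probability at most $e^{-2n\Delta^2}$.

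Adversary plays $z$ in the prefix. Simulate the strategy there using only the visible experts. Its queries are then independent of the random orders. For small $\gamma$, the simulation therefore agrees with the real run except with exponentially small probability.

In the simulation, each $z_t$ is independent of the prediction. Since no prediction is dominant, the strategy loses at least a constant $g>0$ per trial in expectation relative to the hidden experts. After the prefix, Adversary plays her maximin strategy for the hidden blocks. The expected regret is at least $v+gn_0-o(1)$. So for some choice of the secrets, the excess is at least $gn_0-O(\sqrt T)$. □

## 7 Predicting One of Three Outcomes

We now take the $0/1$ loss with $K\ge3$ outcomes and use no handicaps. The reference is always symbol $1$. The menu consists of the uniform distributions on nonempty sets of outcomes.

**7.1. LEMMA.** *If in some trial all experts predict one of two symbols, then the fair coin on those symbols attains the maximum in (1).*

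*Proof.* Say the symbols are $1$ and $2$. Let $V(g)$ be the value after this trial as a function of the vector $g$ of the experts' cumulative losses. It is convex and nonincreasing, and adding $\lambda$ to all coordinates subtracts $\lambda$ from it.

Let $g$ be the losses before the trial, and let $V_1,V_2$ be the values after outcomes $1,2$. Both lie in $[V(g)-1,V(g)]$, and convexity gives $V_1+V_2\ge2V(g)-1$. Predict $1$ with probability $(1+V_1-V_2)/2$, and otherwise predict $2$. Outcomes $1$ and $2$ then both cost $(1+V_1+V_2)/2$. Any other outcome costs $V(g)$, which is no more. The fair coin guarantees the same amount. □

### 7.1 The Square Root Cannot Be Improved

Under $0/1$ loss we have $\mathcal V\ge0$, so exponential weights has excess at most $\sqrt{(T/2)\ln N}$. The next theorem matches the exponent.

**7.2. THEOREM.** *Fix $K\ge3$ and $\delta>0$. Given a list of at most $T^\delta$ experts without handicaps, it is PSPACE-hard to approximate $\mathcal V$ within $T^{1/2-\delta}$. If a randomised polynomial-time strategy has excess at most $T^{1/2-\delta}$ on all such lists, then BPP = PSPACE.*

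The proof uses levers that last for many trials. By withholding outcome $3$, Adversary raises the variance of the lead of symbol $2$ from $2/3$ to $1$ per trial. In exchange she sacrifices all experts that predict $3$.

*Proof.* Take $P$ from Lemma 5.1 with fair coins, $\alpha=0$ and $\beta=1$. Put $\lambda=\|P\|$. Since $-vv'=(v\vee v')-v-v'$, we can write

$$P(v)-P(0)+\lambda\sum_iv_i=\sum_{j=1}^Jg_j(v),\tag{8}$$

where each *gate* $g_j$ is a variable, an AND of two variables, or an OR of two variables. We regard each gate as an OR of at most two conjunctions, its *terms*.

**The experts.** Let $R$ be a large constant times $J$, and let $n$ be a large polynomial in $k$ and $\lambda$. Let $\mathcal N$ be a standard normal variable, and put

$$\zeta=\mathbb E\,\mathcal N_+,\qquad\vartheta=1-\sqrt{2/3},\qquad u=\zeta\sqrt n .$$

There is one block of trials for each variable. A coin block has odd length about $R^2n$. A lever block has length $n'=\lceil n/(\vartheta R)^2\rceil\le n$. A *prize block* of length $n$ follows. Experts are constant within blocks, and predict $1$ unless stated otherwise. To be *free* in a block means that both the variant predicting $1$ and the variant predicting $2$ are included.

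- Each gate has a team. It contains the experts that are free in the gate's coin blocks. For each term it also contains *challengers*. These predict $3$ in the term's lever blocks and $2$ in the term's coin blocks. They are free in the gate's other coin blocks and in the prize block.
- Each lever has $\lambda R$ *variance teams*, each consisting of the two experts that are free in its block.

Add teams with one default expert until the number of teams is a power $2^d$ of two. Finish with $d$ stages of odd length $m$. In stage $i$, team $s$ predicts $2$ if $s_i=1$, and $1$ otherwise. By Lemma 7.1, we may assume that Adversary tosses the fair coin on $\{1,2\}$ outside lever blocks.

**Removing the fees.** Let $Z_{i,a}$ be the lead gained by symbol $a$ in block $i$, and let $M_{i,a}$ be its martingale part. In a lever block, let $\nu_i$ count the trials in which Adversary plays uniformly on $\{1,2\}$. There we replace $Z_{i,2}$ by $M_{i,2}$, and $Z_{i,3}$ by $M_{i,3}-\nu_i/2$.

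The drift $\tau(a)-\tau(1)$ never exceeds the fee. In the trials counted by $\nu_i$, symbol $3$ has drift $-1/2$. So using these modified leads and dropping all fees can only increase (3).

Call a strategy *honest* if in each lever block it plays uniformly on $\{1,2\}$ throughout or uniformly on $\{1,2,3\}$ throughout. For honest strategies the modification changes nothing. It thus suffices to bound the modified payoff from above for all strategies, and from below for honest ones.

Put $\nu=\lceil n^{2/3}\rceil$, which is at most $n'$ for large $n$. Define $v_i=\mathbf 1\{\nu_i<\nu\}$ for levers and $v_i=\mathbf 1\{Z_{i,2}>0\}$ for coins. Every strategy of Adversary induces a randomised strategy in the quadratic game. Conversely, honest strategies realise all strategies in that game.

**Gate teams.** Let $Y$ be the positive part of the lead of symbol $2$ in the prize block. It is independent of $v$, and $\mathbb EY=u+O(1)$. The largest modified lead in the team of a gate $g$ is

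$$\sum_{\text{coins of }g}(Z_{i,2})_++\max_{\text{terms}}\Big(Y+\sum_{\text{levers in term}}\big(M_{i,3}-\tfrac{\nu_i}2\big)-\sum_{\text{coins in term}}(-Z_{i,2})_+\Big)_+ .$$

The first sum does not depend on Adversary's choices. We have

$$\mathbb E|M_{i,3}|=O(\sqrt n/R),\qquad\mathbb E(Y-\nu/2)_+=O(n^{1/3}).$$

For a coin, $\Pr(|Z_{i,2}|\le z)=O((z+1)/(R\sqrt n))$, so that $\mathbb E(Y-|Z_{i,2}|)_+=O(\sqrt n/R)$. These estimates bound the contribution of a term that contains a false variable. Hence the maximum over terms has mean at most

$$u\,\mathbb Eg(v)+O(\sqrt n/R+n^{1/3}).\tag{9}$$

For an honest strategy, a true lever has $\nu_i=0$, so (9) is attained up to the error term.

**Variance teams.** Their largest modified lead is $(M_{i,2})_+$. We claim that

$$\mathbb E(M_{i,2})_+\le\zeta\sqrt{n'}\Big(\sqrt{2/3}+\vartheta\Pr(v_i=0)\Big)+O(n^{1/3}),\tag{10}$$

and that honest strategies attain this up to the error term.

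An increment of $M_{i,2}$ has conditional variance $1$ in the trials counted by $\nu_i$. It has variance at most $2/3$ under every other menu element. Let $F(z,r)=\mathbb E(z+\sqrt r\,\mathcal N)_+$, whose third derivative in $z$ is $O(1/r)$. Let $X$ be a bounded increment with mean zero and variance $s^2$. Comparing $X$ with $s\mathcal N$ by Taylor's theorem gives

$$\mathbb EF(z+X,r)=F(z,r+s^2)+O(1/r).\tag{11}$$

Keep a variance budget $r$, initially $2n'/3+2\nu$, and subtract the conditional variance in each trial. If the count $\nu_i$ reaches $\nu$ with $t$ trials left, add $t/3$ to the budget once. The budget always stays at least $\nu$, and just before the addition it is at least $2t/3$. Since $\partial F/\partial r\le\zeta/(2\sqrt r)$, the addition raises $F$ by at most $\zeta\vartheta\sqrt{n'}$.

The errors in (11) total $O(n'/\nu)$, and finally $F(M_{i,2},r)\ge(M_{i,2})_+$. This proves (10). For an honest strategy the variance is constant in the block. Then (11) and $F(z,\nu)\le z_++\sqrt\nu$ give the matching lower bound.

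**Adding up.** The variance teams of lever $i$ together contribute a constant plus $\lambda u\Pr(v_i=0)$, up to the errors above. By (8), (9) and (10), the optimal expected sum of the teams' largest leads is a known constant plus $u\operatorname{val}(P)$. The total error is

$$O\big(J\sqrt n/R+(J+k\lambda R)n^{1/3}\big).$$

Our choices of $R$ and $n$ make this at most $u/1000$.

Each team's largest lead $h(s)$ lies in $[0,h^*]$, where $h^*$ is the sum of the absolute martingale parts of symbols $2$ and $3$ over all blocks so far. Thus $\mathbb E(h^*)^2=O(k^2R^2n)$. Let $X_1,\dots,X_d$ be the leads in the final stages. If all $|X_i|>h^*$, the winning team is given by their signs, which are uniform. So the expected largest final lead is

$$d\,\mathbb E(X_1)_++2^{-d}\,\mathbb E\sum_sh(s)+O(dk^2R^2n/\sqrt m).$$

Taking $m=n\cdot\operatorname{poly}(k,\lambda)$ makes the last term at most $2^{-d}u/1000$.

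Conditioning on the first coin at most doubles these error bounds. Hence, for $x$ drawn uniformly from the sequences of $1$s and $2$s in the first block,

$$\big|\mathbb E[\mathcal V_x\mid v_1=j]-\kappa_j-2^{-d}u\operatorname{val}(P\mid j)\big|\le2^{-d}u/200,\tag{12}$$

with efficiently computable $\kappa_0,\kappa_1$.

The number of experts, $2^d$ and $T/n$ are bounded by polynomials in $k,\lambda$ that do not depend on $n$. So for a large enough polynomial $n$, there are at most $T^\delta$ experts, and $\eta:=T^{1/2-\delta}\le2^{-d}u/1000$. Since $\mathcal V$ is $\mathbb E\mathcal V_x$ plus half the length of the first block, (12) proves the first claim.

Finally, take a strategy with excess at most $\eta$. By (2), $L(x)+\mathcal V_x\le\mathcal V+\eta$. The mean of the left side is at least $\mathcal V$, because the fair coin is maximin. Both conditional means given $v_1$ therefore lie within $\eta$ of $\mathcal V$. Simulating the first block $O(T^2)$ times estimates $\mathbb E[L(x)\mid v_1=j]$ within $1$. By (12), this gives $\operatorname{val}(P\mid1)-\operatorname{val}(P\mid0)$ within $1/40$, and decides membership. □

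### 7.2 A Constant Factor for Optimisation Oracles

An *optimisation oracle* takes arbitrary real weights $w_t(a)$ and returns the lexicographically first expert that minimises $\sum_tw_t(\xi_t)$. It can evaluate $L^*$, so for two outcomes it suffices for exact minimax play.

**7.3. THEOREM.** *For $K\ge3$ there is $\gamma>0$ with the following property for all large $T$. Every randomised strategy that accesses the experts only through at most $e^{\gamma T}$ oracle calls has worst-case regret at least $\mathcal V+\gamma T\ge(1+\gamma)\mathcal V$ on some set of experts without handicaps.*

*Proof.* Fix a small constant $\rho>0$.

**Visible experts.** Draw a set $\mathcal S$ of $N=\lceil e^{\rho T}\rceil$ independent uniform words from $\{1,2,3\}^T$. We show that with high probability it has two properties.

First, $\mathcal S$ meets every halfspace $\{\xi:\sum_tw_t(\xi_t)<\theta\}$ of uniform measure at least $T^3/N$. By Sauer's lemma there are $e^{O(T^2)}$ halfspaces, and each of this measure is missed with probability at most $e^{-T^3}$.

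Second, $\mathcal V(\mathcal S)\le0.68\sqrt\rho\,T$. To see this, keep a pool of experts, initially all of $\mathcal S$. Give each the weight $e^{\eta j}$, where $j$ counts its correct predictions and $\eta=3\sqrt\rho$. Before each trial, repeatedly remove an expert that holds more than a fraction $T^{-2}$ of the pool's weight. A base strategy predicts according to the remaining weights, and arbitrarily if the pool is empty.

For each history, these weights are independent of the experts' next symbols. By Hoeffding's inequality and a union bound over all histories, every symbol has probability $p\le1/3+0.01$ as long as the pool is nonempty. For such $p$,

$$\ln(1-p+pe^\eta)\le\eta p+0.113\eta^2+\eta^3 .$$

Compare an expert's weight with that of the pool. Until its removal, its lead over the base strategy is at most

$$\frac{\ln N}\eta+(0.113\eta+\eta^2)T\le0.675\sqrt\rho\,T .$$

Each removal multiplies the pool's weight by at most $1-T^{-2}$, and a nonempty pool has weight at least $1$. So there are $O(T^3)$ removals. Combine the base strategy with the strategies that follow it until the $j$th removal and then follow the removed expert. This costs $O(\sqrt{T\ln T})$ and proves the second property. Fix an $\mathcal S$ with both properties.

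**Hidden experts.** A Hamming ball of radius $(1/2-0.68\sqrt\rho)T$ has measure $e^{-(0.9248\rho+O(\rho^2)+o(1))T}$ in the binary cube. Random covering therefore gives a binary code with at most this covering radius and at most $e^{0.93\rho T}$ words.

Independently in each trial, rename its two letters by a uniformly random ordered pair of distinct symbols from $\{1,2,3\}$. Call the result $\mathcal H$. By Lemma 7.1, fair coins on these pairs are maximin for $\mathcal H$. So $\mathcal V(\mathcal H)$ does not depend on the renaming, and it is at least $0.68\sqrt\rho\,T$. Consequently

$$\mathcal V(\mathcal S\cup\mathcal H)\le\mathcal V(\mathcal H)+O(\sqrt T).$$

**The play.** Use the experts $\mathcal S\cup\mathcal H$, and let Adversary toss these fair coins. Simulate the first $n=\lfloor\rho T/10\rfloor$ trials with the oracle for $\mathcal S$ alone. Averaged over the renaming, the outcomes are independent and uniform on three symbols. So the simulated strategy makes at least $2n/3$ mistakes in expectation.

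For any query, the words that would displace the simulated answer form a halfspace, since lexicographic tie-breaking amounts to perturbing the weights. This halfspace misses $\mathcal S$, so it has measure below $T^3/N$. Given the first $n$ outcomes, each hidden word has density at most $(3/2)^n$ with respect to the uniform distribution. The hidden experts therefore change a given answer with probability at most

$$e^{0.93\rho T}(3/2)^nT^3/N\le T^3e^{-0.02\rho T}.$$

For $\gamma\le\rho/100$, the real and simulated runs agree except with exponentially small probability. In each later trial, any strategy errs with probability at least $1/2$. The expected regret is thus at least $\mathcal V(\mathcal H)+n/6-o(1)$. So some renaming gives excess at least $n/6-O(\sqrt T)\ge\gamma T$. Finally, $\mathcal V\le T$. □

## 8 Related Research

**Random Playouts** The binary theory goes back to Cover [9] and, for static experts, to Cesa-Bianchi et al. [5]. Playouts that only evaluate the best expert appear in Koolen [15] and in Cesa-Bianchi and Shamir [7]. Rakhlin, Shamir and Sridharan [18] derive playouts from a general one-step condition, and Section 4 is essentially their argument with no slack.

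Exact playouts are also known for loss budgets [2], for a class of budgeted matrix games [1], and for unit loss vectors [16]. All these results give sufficient conditions. The contribution here is the converse for static experts.

**Exact Solutions** For adversarial experts, solutions have been found for small numbers of experts, from three [12] to five in the continuum limit [4]. Brânzei and Peres [3] study many outcomes with an almost perfect expert. The reduction to uniform distributions on subsets also appears there.

**Hardness** Frances and Litman [10] study the hardness of optimal mistake bounds. Hazan and Koren [14] prove oracle lower bounds when the experts' future advice is unknown. Wu [21] studies oracle-efficient binary prediction by static experts when one of them is perfect. In our setting all advice is fixed in advance and the outcomes are unrestricted, so the binary game is exactly solvable and the difficulty comes from the loss matrix.

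Games against chance are due to Papadimitriou [17], and Condon et al. [8] connected interactive proofs to their inapproximability. Lemma 5.1 is a variation on that theme. The halfspace argument in Theorem 7.3 is the $\varepsilon$-net argument [13], and (11) is Lindeberg's replacement step.

## 9 Conclusion

We classified all finite rational loss matrices by the difficulty of minimax play against static experts. Apart from the trivial case of a dominant prediction, what matters is whether one distribution of outcomes is maximin in all single-trial games. If so, a random playout is exactly minimax. If not, Adversary's choice between distributions can be made to carry an arbitrary polynomial-space computation.

For the $0/1$ loss, the best excess attainable in polynomial time is zero with two outcomes. With three outcomes and polynomially many listed experts it has exponent $1/2$ in $T$, unless BPP = PSPACE.

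Three questions remain open.

1. Can handicaps be removed from Theorem 3.2 for every wild matrix?
2. For which wild matrices does the gap $T^{1/2-\delta}$ of Theorem 7.2 hold?
3. For listed experts and fixed $\varepsilon>0$, can regret $(1+\varepsilon)\mathcal V$ under $0/1$ loss be attained in polynomial time? Theorem 7.3 excludes this only for oracle access.
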